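\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Optimal Weighted Volume Contraction on Lorenz-Type Attractors:\\
Attainment and Exponential Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best uniform rate of weighted volume contraction, like the best auxiliary-function bound on any time average, is the value of an optimization over potentials. Its attainment is studied for smooth flows whose equilibria lie inside chaotic sets. On a trapping region with sectional-hyperbolic chain recurrent set, in any dimension, an optimal potential of class $C^{1+\alpha}$ exists whenever no equilibrium realizes the maximal average. The maximizing measures are then carried by a uniformly hyperbolic set away from the equilibria. This applies to the mean of $z^4$ on the classical Lorenz attractor. When a hyperbolic equilibrium of an arbitrary smooth flow does realize the maximum, attainment is governed by a functional of invariant measures of possibly infinite mass. A negative value gives a smooth optimal potential. A positive value excludes continuous optimal potentials and forces a gradient of size at least $e^{c/\eta}$ at gap $\eta$. The value zero is left undecided. For a sectional-hyperbolic flow with hyperbolic equilibria, an open and dense set of observables therefore has either a $C^{1+\alpha}$ optimal potential or at least exponential cost. In a three-dimensional volume-dissipative example the logarithm of the cost has exact order $1/\eta$.
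\end{abstract}

\section{Introduction}\label{sec:intro}
A flow contracts the weighted volume $e^u\dd x$ at rate $\lambda$ when $\diver f+f(u)\le-\lambda$. The supremum of such rates is minus the largest average of $\diver f$ over invariant measures. This is a case of the auxiliary-function duality of Tobasco, Goluskin and Doering~\cite{TGD}, in which any observable may replace the divergence. Duality identifies the value, but it does not say whether some potential $u$ reaches it, or how large the derivatives of nearly optimal potentials must be.

Furtat~\cite{Furtat} studied these two questions for a region attracted exponentially to one equilibrium, with $u$ also required to be a Lyapunov function. He found an exact criterion for smooth attainment and showed that, when it fails, the Sobolev cost grows like a power of the inverse gap. Examples of nonattainment without the Lyapunov requirement appear in~\cite{Furtat,FurtatFlows}. They involve a nonhyperbolic equilibrium.

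For chaotic dynamics, attainment is known as the Ma\~n\'e lemma~\cite{Jenkinson}. H\"older optimal potentials for Anosov flows were constructed in~\cite{LopesThieullen}. Lipschitz results are given in~\cite{Bousch} for maps and in~\cite{HLMXZ,SuThieullen} for hyperbolic flows, and the necessary modulus of continuity of the observable is identified in~\cite{JenkinsonZhao}. These results rest on uniform shadowing. Obstructions are known for intermittent maps~\cite{GaribaldiInoquio}, and a heteroclinic cycle with an action of the wrong sign excludes $C^1$ optimal potentials~\cite{BonnardMendico}.

The Lorenz attractor lies outside the hyperbolic theory. It contains an equilibrium accumulated by regular orbits~\cite{Tucker,MPP}, and Lorenz attractors do not in general have the shadowing property~\cite{Komuro}. The Lorenz system is also the test case in~\cite{TGD}, where nearly optimal potentials for the mean of $z^4$ are computed and the existence of an optimal one is not settled. Generic maximizing measures on geometric Lorenz attractors were studied through approximating hyperbolic sets in~\cite{MSV}. At positive temperature, uniqueness of equilibrium states was obtained in~\cite{PYY} under a pressure gap at the equilibria. The hypothesis of our first theorem is the zero-temperature analogue of that gap.

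We take up the attainment and cost questions of~\cite{Furtat} when the equilibrium is part of the recurrent dynamics. Since an optimal potential cannot be expected to be a Lyapunov function on a chaotic attractor, that requirement is dropped. The results are the following.
\begin{itemize}
\item Section~\ref{sec:attain} treats trapping regions whose chain recurrent set consists of sectional-hyperbolic sets and isolated hyperbolic equilibria. If no equilibrium of a sectional-hyperbolic piece is maximizing, an optimal potential of class $C^{1+\alpha}$ exists for some $\alpha>0$. The maximizing measures lie in a uniformly hyperbolic set, and polynomial potentials of degree $d$ have gap $O(d^{-1-\alpha})$. Even without equilibria, this improves the Lipschitz regularity of~\cite{SuThieullen} for smooth data.
\item Section~\ref{sec:equilibrium} treats a maximizing hyperbolic equilibrium of an arbitrary smooth flow. Except when an explicit convex functional of the observable vanishes, either a smooth optimal potential exists or the cost is at least exponential in the inverse gap. For sectional-hyperbolic flows with hyperbolic equilibria, the two sections together decide attainment for an open and dense set of observables.
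\item Section~\ref{sec:examples} applies the results to the Lorenz equations. For transitive two-branch geometric Lorenz attractors without homoclinic loops, attainment holds off a single convex hypersurface of observables. A model with a twisted loop has exponential cost for its divergence and for all nearby observables.
\end{itemize}

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:closing} proves a closing lemma in the tradition of Liao and Katok~\cite{Liao,Katok}, with explicit losses near equilibria and a second-order estimate of the action. Building potentials from pseudo-orbits with penalized jumps follows~\cite{Bousch,SuThieullen}. The use of Ilmanen's insertion lemma to gain a derivative comes from weak KAM theory~\cite{Zavidovique}.

\section{Potentials and the optimal value}\label{sec:setting}
Let $f$ be a smooth vector field on $\R^n$ with flow $\varphi_t$. Let $K$ be a compact domain with smooth boundary, on which $f$ points strictly inward, and let $b$ be a smooth function, the observable. After a cutoff outside a neighborhood of $K$, we may assume that $f$ and $b$ have compact support. Write
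\[
 f(u)=du[f],\qquad D_u=b+f(u),\qquad
 \Phi_t=\int_0^tb\circ\varphi_s\dd s,\qquad
 \beta=\max_\mu\int b\dd\mu,
\]
where $\mu$ ranges over the invariant probabilities on $K$. A measure that attains $\beta$ is maximizing. An equilibrium $\sigma$ is maximizing when $b(\sigma)=\beta$.

We use duality in the form given in~\cite[Proposition~1]{Furtat}, whose proof applies to any observable, see also~\cite{TGD}. The smooth potentials
\begin{equation}\label{eq:uT}
 u_T=\frac1T\int_0^T\Phi_t\dd t
 \qquad\text{satisfy}\qquad D_{u_T}=\frac{\Phi_T}{T}.
\end{equation}
On any compact positively invariant set, the maximum of $\Phi_T/T$ converges as $T\to\infty$ to the largest invariant average of $b$ on that set.

\begin{definition}\label{def:optimal}
A continuous function $u$ on $K$ is an optimal potential if $\Phi_t+u\circ\varphi_t-u\le\beta t$ on $K$ for all $t\ge0$. For $u\in C^1$ this means $D_u\le\beta$. A $C^1$ function has gap $\eta$ if $D_u\le\beta+\eta$ on $K$. For $n<r\le\infty$ the cost is
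\[
 \mathfrak C_r(\eta)=\inf\{\|u\|_{W^{2,r}(K)}:\ u\text{ is smooth and has gap }\eta\}.
\]
\end{definition}
Any continuous $u$ can be averaged along the flow:
\begin{equation}\label{eq:average}
 \bar u=\int_0^1(u\circ\varphi_t+\Phi_t)\dd t,
 \qquad D_{\bar u}=\Phi_1+u\circ\varphi_1-u.
\end{equation}
Here $f(\bar u)$ denotes the derivative along orbits, which exists and is continuous.

For $b=\diver f$, the optimal contraction rate is $\lambda_*=-\beta$. By Liouville's formula an optimal potential gives, for measurable $E\subset K$ and $t\ge0$,
\begin{equation}\label{eq:volume}
 \int_{\varphi_tE}e^u\dd x\le e^{-\lambda_*t}\int_Ee^u\dd x,
 \qquad
 \operatorname{vol}(\varphi_tE)\le e^{\osc_Ku}e^{-\lambda_*t}\operatorname{vol}(E).
\end{equation}
General observables arise in the same way. For large $s$, the field $(f(x),(b(x)-\diver f(x)-s)y)$ contracts the additional coordinate $y$ and has divergence $b-s$.

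\begin{definition}\label{def:sectional}
A compact invariant set $\Lambda$ is sectional-hyperbolic if it carries a continuous invariant splitting $\R^n=E^s\oplus E^c$ such that, for some $C,\lambda>0$ and all $x\in\Lambda$, $t\ge0$ and two-planes $P\subset E^c_x$,
\[
 \|D\varphi_t|_{E^s_x}\|\le Ce^{-\lambda t},\qquad
 \|D\varphi_t|_{E^s_x}\|\,\|(D\varphi_t|_{E^c_x})^{-1}\|\le Ce^{-\lambda t},\qquad
 |\det D\varphi_t|_P|\ge C^{-1}e^{\lambda t}.
\]
\end{definition}
Hyperbolic sets without equilibria satisfy this definition. Conversely, a compact invariant subset of $\Lambda$ without equilibria is hyperbolic~\cite{MPP,MetzgerMorales}, and its splitting $E^s\oplus\R f\oplus E^u$ is H\"older continuous~\cite{KatokHasselblatt}. Our global hypothesis is
\begin{itemize}
\item[(S)] The chain recurrent set of $f$ in $K$ is a disjoint union of finitely many compact invariant pieces. Each piece is a single hyperbolic equilibrium, or is sectional-hyperbolic for $f$ or for $-f$.
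\end{itemize}
An equilibrium is called embedded if its piece is not a single hyperbolic equilibrium. Hypothesis (S) holds whenever the attracting set $\bigcap_{t\ge0}\varphi_tK$ is sectional-hyperbolic. No transitivity is assumed.

\section{Closing orbits that approach equilibria}\label{sec:closing}
In this section $\Lambda$ is sectional-hyperbolic for $f$, every periodic orbit contained in some fixed neighborhood of $\Lambda$ lies in $\Lambda$, and every invariant probability on $\Lambda$ has $\int b\dd\mu\le0$. Multiply $f$ and $b$ by a large constant, which does not change the potentials. We may then assume that at time one the first two quantities in Definition~\ref{def:sectional} are at most $1/8$ and the third is at least $8$. Put
\[
 F=\varphi_1,\qquad\Phi=\Phi_1,\qquad L=\sup\|Df\|,\qquad\theta=2^{1/8}.
\]
Sequences in this section are indexed by $\Z$ and have a common period. The symbol $\sum_k$ denotes a sum over one period. Constants do not depend on the period.

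\begin{lemma}\label{lem:linear}
There are $\delta_*,C>0$ with the following property. Let $x_k$ be points with $f_k=f(x_k)\ne0$, and let $A_k$ be matrices with $A_kf_k=f_{k+1}$. Suppose that $\dist(x_k,\Lambda)$, $|x_{k+1}-F(x_k)|$ and $\|A_k-DF(x_k)\|$ are at most $\delta_*$. Then the equation
\begin{equation}\label{eq:linear}
 v_{k+1}-A_kv_k-\tau_kf_{k+1}=g_k
\end{equation}
has a periodic solution $(v_k,\tau_k)\in\R^n\times\R$, depending linearly on the periodic sequence $g$, with
\begin{equation}\label{eq:green}
 |v_k|+|\tau_k|\le C|f_k|^{-2}\sum_{l\in\Z}4^{-|k-l|}|g_l|.
\end{equation}
\end{lemma}
\begin{proof}
A dominated splitting persists along nearby sequences of matrices, by invariance of narrow cone fields~\cite{KatokHasselblatt}. For small $\delta_*$ we thus obtain periodic $A_k$-invariant splittings $E^s_k\oplus E^c_k$ close to those on $\Lambda$. Their projections are uniformly bounded, $\|A_k|_{E^s_k}\|\le1/4$, and $A_k$ multiplies areas in $E^c_k$ by at least $4$. The stable component of $f_k$ is periodic and contracted, so it vanishes. Hence $f_k\in E^c_k$.

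Solve the stable component of~\eqref{eq:linear} by summing over the past. For the other component, give $E^c_k/\R f_k$ the norm $|v\wedge f_k|$. Since $A_kf_k=f_{k+1}$, the induced maps expand these norms by at least $4$. Summing over the future solves the quotient equation. Take for $v^c_k\in E^c_k$ the representative orthogonal to $f_k$. Then
\[
 |v^s_k|+|f_k|\,|v^c_k|\le C\sum_{l\in\Z}4^{-|k-l|}|g_l|.
\]
For $v_k=v_k^s+v_k^c$, the vector $v_{k+1}-A_kv_k-g_k$ is a multiple of $f_{k+1}$, which defines $\tau_k$. The numbers $|f_k|$ are bounded above and consecutive ones are comparable. This gives~\eqref{eq:green}.
\end{proof}

The next lemma involves the expected differential of an optimal potential. On a compact invariant set $H\subset\Lambda$ without equilibria, define a covector field $q$ by
\[
 q|_{E^s}=\int_0^\infty d(b\circ\varphi_t)|_{E^s}\dd t,\qquad
 q|_{E^u}=-\int_{-\infty}^0d(b\circ\varphi_t)|_{E^u}\dd t,\qquad q[f]=-b.
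\]
The value $q(x)$ depends only on the orbit of $x$. Checking each of the three subbundles gives
\begin{equation}\label{eq:adjoint}
 q(x)=d\Phi_t(x)+q(\varphi_tx)D\varphi_t(x).
\end{equation}
Truncation of the integrals at time $T$ causes an exponentially small error and leaves a field with H\"older constant $O(e^{CT})$. Taking $T$ proportional to the logarithm of the inverse distance shows that $q$ is H\"older continuous on $H$, with exponent and constant depending on $H$.

\begin{lemma}\label{lem:closing}
There are $\delta,C>0$ with the following property. Let $x_k$ be periodic and within distance $\delta$ of $\Lambda$, with jumps $j_k=x_{k+1}-F(x_k)$. Let periodic weights $W_k\ge1$ satisfy
\[
 |f(x_k)|\ge W_k^{-1},\qquad W_{k\pm1}\le\theta W_k,\qquad|j_k|\le\delta W_k^{-4}.
\]
Put $J_k=\sum_{l\in\Z}2^{-|k-l|}|j_l|$. Then there are points $y_k$ on a periodic orbit in $\Lambda$, along which $|f|\ge e^{-2L}/(2\max_kW_k)$, such that
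\begin{gather}
 |y_k-x_k|\le CW_k^2J_k,\qquad|q(y_k)|\le CW_k^2,\label{eq:shadow}\\
 \sum_k\bigl(\Phi(x_k)-q(y_{k+1})j_k\bigr)\le C\sum_kW_k^6J_k^2.\label{eq:action}
\end{gather}
\end{lemma}
\begin{proof}
\emph{The periodic orbit.} Put $f_k=f(x_k)$ and
\[
 A_k=DF(x_k)+\bigl(f_{k+1}-f(Fx_k)\bigr)f_k^\top/|f_k|^2.
\]
Then $A_kf_k=f_{k+1}$ and $\|A_k-DF(x_k)\|\le L\delta W_k^{-3}$, so Lemma~\ref{lem:linear} applies for small $\delta$. Let $\mathcal G$ be its solution map. The remainder
\[
 R_k(v,\tau)=\varphi_{1+\tau}(x_k+v)-F(x_k)-A_kv-\tau f_{k+1}
\]
vanishes at zero and satisfies $\|DR_k\|\le C(|v|+|\tau|+\delta W_k^{-3})$ for $|v|+|\tau|\le1$. If $g=-j+R(\mathcal Gg)$ and $(v,\tau)=\mathcal Gg$, then the points $y_k=x_k+v_k$ satisfy $y_{k+1}=\varphi_{1+\tau_k}(y_k)$.

If all jumps vanish, take $g=0$. Otherwise use the norm $\|g\|=\max_k|g_k|/J_k$, for which $\|j\|\le1$. We have $J_{k\pm1}\le2J_k$, and $J_k\le C\delta W_k^{-4}$ because $\theta^4<2$. Hence~\eqref{eq:green} gives
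\[
 e_k:=|v_k|+|\tau_k|\le CW_k^2J_k\|g\|\le C\delta W_k^{-2}\|g\|.
\]
On the ball $\|g\|\le2$ it follows that $\|DR_k\|\le C\delta W_k^{-2}$. The map $g\mapsto-j+R(\mathcal Gg)$ therefore has Lipschitz constant at most $C\delta$ there. For small $\delta$ it has a fixed point in that ball. The resulting orbit is close to $\Lambda$, so it lies in $\Lambda$. Also $|f(y_k)|\ge1/(2W_k)$ and $|\tau_k|\le1$. This proves the lower bound on $|f|$ and the first estimate in~\eqref{eq:shadow}.

\emph{The covector.} Write $q_k=q(y_k)$, $A'_k=D\varphi_{1+\tau_k}(y_k)$ and $\omega_k=d\Phi_{1+\tau_k}(y_k)$. By~\eqref{eq:adjoint} and $q[f]=-b$, every periodic sequence $(v',\tau')$ satisfies
\begin{equation}\label{eq:parts}
 \sum_kq_{k+1}\bigl(v'_{k+1}-A'_kv'_k-\tau'_kf(y_{k+1})\bigr)
 =\sum_k\bigl(\omega_kv'_k+\tau'_kb(y_{k+1})\bigr).
\end{equation}
Lemma~\ref{lem:linear} applies to $y_k$ and $A'_k$. Use it with $g$ equal to a unit vector at one index $l$ of the period and zero at the others. Then~\eqref{eq:parts} gives
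\[
 |q_{l+1}|\le C\sum_{k\in\Z}4^{-|k-l|}W_k^2\le CW_{l+1}^2.
\]

\emph{The action.} Taylor expansion at $(y_k,\tau_k)$ gives
\begin{align*}
 \Phi(x_k)&=\Phi_{1+\tau_k}(y_k)-\omega_kv_k-\tau_kb(y_{k+1})+O(e_k^2),\\
 -j_k&=v_{k+1}-A'_kv_k-\tau_kf(y_{k+1})+O(e_k^2).
\end{align*}
Apply $q_{k+1}$ to the second line, add the first, and sum. The linear terms cancel by~\eqref{eq:parts}. The sum of $\Phi_{1+\tau_k}(y_k)$ is the integral of $b$ over a closed orbit in $\Lambda$, so it is nonpositive. The remaining error is at most $C\sum_kW_k^2e_k^2$, which proves~\eqref{eq:action}.
\end{proof}

\section{Attainment when no embedded equilibrium is maximizing}\label{sec:attain}
\begin{theorem}\label{th:attain}
Assume \textup{(S)} and $b(\sigma)<\beta$ at every embedded equilibrium $\sigma$. Then there is $\alpha\in(0,1)$ for which the following hold.
\begin{enumerate}
\item \textbf{Attainment.} There is a function $u$ such that $u$ and $f(u)$ are of class $C^{1+\alpha}$ and $D_u\le\beta$ on $K$. For $b=\diver f$, estimates~\eqref{eq:volume} hold at the limiting rate.
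\item \textbf{Extremal dynamics.} The closure of the union of the supports of all maximizing measures contains no embedded equilibrium and is uniformly hyperbolic.
\item \textbf{Cost.} There are smooth potentials with gap $\eta$ that stay bounded in $C^1(K)$ as $\eta\to0$ and have Hessian $O(\eta^{-(1-\alpha)/(1+\alpha)})$. In particular $\mathfrak C_\infty(\eta)=o(\eta^{-1})$. There are polynomial potentials of degree at most $d$ with gap $O(d^{-1-\alpha})$.
\end{enumerate}
\end{theorem}

The proof compares two times. A passage at distance $e^{-h}$ from an equilibrium spoils the closing estimates for a time proportional to $h$. It also keeps the orbit, for a time proportional to $h$, where $b$ lies below $\beta$ by a fixed amount. Duality makes the possible gain over the first time smaller than the loss over the second.

\begin{proof}
Subtract $\beta$ from $b$. We first construct $u$ near one piece $\Lambda$ that is sectional-hyperbolic for $f$ and on whose equilibria $b<0$. Periodic orbits are chain recurrent, so the assumptions of Section~\ref{sec:closing} hold. We keep its normalization and notation.

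\emph{Step 1: preparation.} Choose $\kappa>0$ such that $b\le-3\kappa$ at the equilibria of $\Lambda$, and put
\[
 \gamma=\log\theta,\qquad L_1=L+1,\qquad
 c=\frac1{4\lceil L_1/\gamma\rceil},\qquad\varepsilon=\frac{c\kappa}3.
\]
By~\eqref{eq:uT} we may replace $b$ by some $D_{u_T}$ and assume $b\le\varepsilon/2$ on $\Lambda$. This changes neither the invariant averages nor the values at equilibria. Let $\delta$ be given by Lemma~\ref{lem:closing}. Choose a compact neighborhood $N$ of $\Lambda$, within distance $\delta$ of it, and $\rho\in(0,1]$ such that
\[
 \Phi\le\varepsilon\ \text{ on }N,\qquad
 \Phi\le-2\kappa\ \text{ on }N\cap\{|f|\le\rho\}.
\]
Cover $N$ by $n_0$ sets of diameter at most $\delta\rho^4/4$.

Three further constants $R>0$, $\delta_1>0$ and $B>0$ will be fixed in this order. Below, $C$ is independent of all three, while $C_R$ may depend on $R$ only. Let $H$ be the set of points of $\Lambda$ whose whole orbit satisfies $|f|\ge\rho e^{-R-2L}/2$. Extend $q|_H$ to a bounded $\alpha$-H\"older field $\tilde q$ on $\R^n$, where $\alpha\in(0,1)$ depends on $R$. Define
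\[
 a(x,x')=\Phi(x)-\tilde q(Fx)(x'-Fx)-B|x'-Fx|^{1+\alpha}.
\]
A chain is any finite sequence $x_0,\dots,x_M$ in $N$. Its action is the sum of the terms $a_k=a(x_k,x_{k+1})$, and its jumps are $j_k=x_{k+1}-F(x_k)$. We shall show that the actions of all chains are bounded above.

We require $\delta_1\le\delta\rho^4e^{-4R}/4$ and $L\delta_1\le\rho e^{-R}$. We take $B$ so large that the last two terms of $a$ always add up to at most $\varepsilon$. Then
\begin{equation}\label{eq:steps}
 a_k\le2\varepsilon\ \text{ for all }k,\qquad
 a_k\le-\kappa\ \text{ if }|f(x_k)|\le\rho.
\end{equation}
In Steps 2--4 we consider chains whose jumps are at most $\delta_1$. Indices range over $\{0,\dots,M-1\}$.

\emph{Step 2: blocks near equilibria have negative action.} Define a truncated depth and its envelope by
\[
 h_k=\min\bigl\{R,\bigl(\log(\rho/|f(x_k)|)\bigr)_+\bigr\},\qquad
 \hat h_k=\max_l\,(h_l-\gamma|k-l|).
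\]
The ratio $|f(Fx)|/|f(x)|$ lies in $[e^{-L},e^L]$ at regular points. Together with $L\delta_1\le\rho e^{-R}$, this gives $|h_{k+1}-h_k|\le L_1$. Also $h_k\le\hat h_k\le R$ and $|\hat h_{k+1}-\hat h_k|\le\gamma$. Call $k$ good if $\hat h_k=0$. A block is a maximal interval of indices that are not good.

A block $I$ is the union of the intervals $I_l=\{k:|k-l|<h_l/\gamma\}$ with $l\in I$ and $h_l>0$. On the subinterval $I'_l=\{k:|k-l|<h_l/L_1\}$ we have $h_k>0$. The number of indices at distance less than $r$ from $l$ lies between $\min\{\lceil r\rceil,M\}$ and $\min\{2\lceil r\rceil,M\}$. Hence $|I_l|\le2\lceil L_1/\gamma\rceil\,|I'_l|$. Extract from the intervals $I_l$ a cover of $I$ in which every index is covered at most twice. It follows that at least $c|I|$ indices of $I$ have $h_k>0$. By~\eqref{eq:steps},
\begin{equation}\label{eq:block}
 \sum_{k\in I}a_k\le(2\varepsilon-c\kappa)|I|=-\varepsilon|I|.
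\end{equation}
Call a block deep if it contains an index with $h_k=R$. A deep block that contains neither end of the index set has length at least $R/\gamma$.

\emph{Step 3: returns between good indices.} Let $s<t$ be good indices with no deep block between them and with $|x_s-x_t|\le\delta\rho^4/4$. We claim that, for small $\delta_1$ and large $B$,
\begin{equation}\label{eq:return}
 \sum_{k=s}^{t-1}a_k\le C_1,
\end{equation}
where $C_1>0$ is independent of $R$, $\delta_1$ and $B$.

Repeat $x_s,\dots,x_{t-1}$ periodically and put $W_k=e^{\hat h_k}/\rho$. Since $W_s=W_t$, these weights satisfy $W_{k\pm1}\le\theta W_k$ periodically. Since $h_k<R$, we have $|f(x_k)|\ge W_k^{-1}$. The jump at $t-1$ is replaced by $j_*=x_s-F(x_{t-1})$, and $|j_*|\le\delta\rho^4/2\le\delta W_{t-1}^{-4}$. The other jumps are at most $\delta_1\le\delta W_k^{-4}$. Thus Lemma~\ref{lem:closing} applies, and its orbit lies in $H$.

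Write $J=J'+J''$, where $J'$ is the contribution of $j_*$. If $d_k$ is the cyclic distance from $k$ to $t-1$, then
\[
 J'_k\le2\delta\rho^4\,2^{-d_k},\qquad W_k\le\theta^{d_k+1}/\rho.
\]
Hence $\sum_kW_k^6(J'_k)^2\le C$. Put $\Sigma=\sum_{k=s}^{t-2}|j_k|^{1+\alpha}$. Young's convolution inequality gives $\sum_k(J''_k)^{1+\alpha}\le9\Sigma$. Since $J''$ is bounded and $W_k\le e^R/\rho$, it follows that $\sum_kW_k^6(J''_k)^2\le C_R\Sigma$. By~\eqref{eq:shadow}, the term $k=t-1$ on the left of~\eqref{eq:action} has absolute value at most $C$. Therefore
\[
 \sum_{k=s}^{t-2}\bigl(\Phi(x_k)-q(y_{k+1})j_k\bigr)\le C+C_R\Sigma.
\]
For these indices $|y_{k+1}-F(x_k)|\le C_RJ_k$. Replacing $q(y_{k+1})$ by $\tilde q(Fx_k)$ changes the sum by at most
\[
 C_R\sum_{k=s}^{t-2}\bigl((J'_k)^\alpha+(J''_k)^\alpha\bigr)|j_k|
 \le C_R\delta_1+C_R\Sigma,
\]
where the last term comes from H\"older's inequality. Adding $a_{t-1}\le2\varepsilon$, we obtain
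\[
 \sum_{k=s}^{t-1}a_k\le C+2\varepsilon+C_R\delta_1+(C_R-B)\Sigma.
\]
This proves~\eqref{eq:return} with $C_1=C+2\varepsilon+1$, provided $\delta_1\le1/C_R$ and $B\ge C_R$.

\emph{Step 4: a bound for all chains.} Delete the deep blocks and consider one of the remaining maximal intervals. Let $s_1$ be its first good index. Let $t_1$ be its last good index whose point lies in a chosen covering set containing $x_{s_1}$. Let $s_2$ be the next good index after $t_1$, and continue. No covering set is used twice, so there are at most $n_0$ rounds. Each sum over $[s_i,t_i)$ is at most $C_1$. What remains consists of the steps at the indices $t_i$ and of whole blocks. By~\eqref{eq:steps} and~\eqref{eq:block}, the interval has action at most
\[
 S=n_0(C_1+2\varepsilon).
\]
This number does not depend on $R$. Now fix $R=\gamma S/\varepsilon$, and then $\delta_1$. Two successive remaining intervals are separated by a deep block, whose action is at most $-\varepsilon R/\gamma=-S$. Hence the entire chain has action at most $S$.

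Finally, take $B$ so large that, in addition, $a(x,x')\le-S$ whenever $x,x'\in N$ and $|x'-Fx|>\delta_1$. Cutting an arbitrary chain at such jumps shows that its action is at most $S$.

\emph{Step 5: a differentiable potential.} For $x\in N$, let $v(x)\in[0,S]$ be the supremum of the actions of chains starting at $x$, including the chain with no steps. Then
\begin{equation}\label{eq:bellman}
 v(x)\ge a(x,x')+v(x'),\qquad x,x'\in N.
\end{equation}
For $\xi\in\R^n$ and a large constant $B'$, put
\begin{align*}
 u_-(\xi)&=\sup_{x'\in N}\bigl\{v(x')+\tilde q(x')(\xi-x')-B'|\xi-x'|^{1+\alpha}\bigr\},\\
 u_+(\xi)&=\inf_{x\in N}\bigl\{v(x)-\Phi(x)+\tilde q(Fx)(\xi-Fx)+B'|\xi-Fx|^{1+\alpha}\bigr\}.
\end{align*}
With $z=Fx$, inequality~\eqref{eq:bellman} bounds the first expression in braces minus the second by
\[
 \bigl(\tilde q(x')-\tilde q(z)\bigr)(\xi-x')+B|x'-z|^{1+\alpha}
 -B'\bigl(|\xi-x'|^{1+\alpha}+|\xi-z|^{1+\alpha}\bigr).
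\]
This is nonpositive for large $B'$, because $\tilde q$ is $\alpha$-H\"older. Thus $u_-\le u_+$.

The functions $u_-$ and $-u_+$ are finite suprema of functions with uniformly $\alpha$-H\"older gradients. They are therefore continuous and semiconvex with a modulus proportional to $t^\alpha$. We use Kry\v{s}tof's form of Ilmanen's lemma~\cite{Krystof}: if a continuous semiconvex function on $\R^n$ lies below a continuous semiconcave function, both with modulus $\omega$, then a function of class $C^{1,\omega}$ lies between them. It gives $u_0\in C^{1+\alpha}$ with $u_-\le u_0\le u_+$. For $x\in N$,
\[
 u_0(Fx)\le v(x)-\Phi(x)\le u_0(x)-\Phi(x).
\]
By~\eqref{eq:average}, both $\bar u_0$ and $f(\bar u_0)$ are of class $C^{1+\alpha}$, and $D_{\bar u_0}\le0$ on $N$. Adding back the potential from Step~1 completes the construction near $\Lambda$.

\emph{Step 6: the whole region.} If a piece is sectional-hyperbolic for $-f$, apply the construction to $-f$ and reverse the sign of the potential. If a piece is a hyperbolic equilibrium, place it at the origin and put $A=Df(0)$. There are a linear function $\ell$ and a quadratic form $Q$ such that
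\begin{equation}\label{eq:jet}
 d\ell\,A=-db(0),\qquad f(Q)\le-|x|^2\ \text{ near }0.
\end{equation}
For $Q$, take a difference of Lyapunov forms on the stable and unstable subspaces. The sum of $\ell$ and a large multiple of $Q$ satisfies $D_u\le b(0)\le0$ near the origin.

Combine the local potentials with cutoffs equal to one near the pieces, and let $\alpha$ be the least of the exponents. By the smooth form of Conley's theorem~\cite{BernardSuhr}, there is a smooth $V$ with $f(V)\le0$ on $K$ and $f(V)<0$ off the chain recurrent set. Adding a large multiple of $V$ preserves $D_u\le0$ near the pieces and enforces it on the rest of $K$. This proves part~1.

For a maximizing $\mu$ we have $\int D_u\dd\mu=0$. Its support therefore lies in the closed set $\{D_u=0\}$, and also in the chain recurrent set. At an embedded equilibrium $D_u=b<0$. Part~2 follows from the remark after Definition~\ref{def:sectional}.

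\emph{Step 7: approximation.} Give $u$ compact support. Let $\varrho$ be an even probability density with second moment $O(s^2)$, and put $u_s=\varrho*u$. Then
\[
 f(u_s)(x)-f(u)(x)=\int\Bigl(f(u)(x-y)-f(u)(x)+du(x-y)[f(x)-f(x-y)]\Bigr)\varrho(y)\dd y.
\]
The expression in large parentheses is linear in $y$ up to $O(|y|^{1+\alpha})$. Hence $u_s$ has gap $O(s^{1+\alpha})$. A standard mollifier of width $s$ gives a bounded $C^1$ norm and Hessian $O(s^{\alpha-1})$. Alternatively, take a product of Jackson polynomial kernels on a cube containing $K-\operatorname{supp}u$. Then $u_s$ agrees on $K$ with a polynomial of degree $O(1/s)$. This proves part~3.
\end{proof}

\section{A maximizing equilibrium and the exponential cost}\label{sec:equilibrium}
We now allow an arbitrary smooth $f$, without~(S). Let $\sigma\in K$ be a hyperbolic equilibrium, placed at the origin. A Radon measure $\nu\ge0$ on $K\setminus\{\sigma\}$ is called invariant if $\int g\circ\varphi_t\dd\nu=\int g\dd\nu$ for all $t\ge0$ and all continuous $g$ that vanish near $\sigma$. By differentiation in $t$, this is equivalent to $\int f(g)\dd\nu=0$ for all smooth such $g$. The total mass may be infinite. The time measure on a homoclinic loop is an example.

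\begin{definition}\label{def:excess}
Let $\mathcal M_\sigma$ be the set of invariant measures on $K\setminus\{\sigma\}$ with $\int|x-\sigma|^2\dd\nu=1$. The excess of $b$ at $\sigma$ is
\[
 \Gamma_\sigma(b)=\sup_{\nu\in\mathcal M_\sigma}\int\bigl(b-b(\sigma)\bigr)\dd\nu,
\]
with value $-\infty$ if $\mathcal M_\sigma$ is empty.
\end{definition}

\begin{theorem}\label{th:equilibrium}
Let $\sigma\in K$ be a hyperbolic equilibrium.
\begin{enumerate}
\item \textbf{The excess.} The integrals in Definition~\ref{def:excess} converge absolutely. If $\mathcal M_\sigma\ne\emptyset$, then $\Gamma_\sigma$ is finite, convex and Lipschitz in the $C^1(K)$ norm.
\item \textbf{Smooth attainment.} If $\Gamma_\sigma(b)<0$, there are a smooth $u$ and $c>0$ with $D_u\le b(\sigma)-c|x-\sigma|^2$ on $K$. Thus $\beta=b(\sigma)$ and $u$ is optimal.
\item \textbf{Exponential cost.} If $\Gamma_\sigma(b)>0$ and $\beta=b(\sigma)$, no continuous optimal potential exists. There is $c>0$ such that, for small $\eta$, every $C^1$ potential with gap $\eta$ oscillates by at least $c$ on the ball of radius $e^{-c/\eta}$ about $\sigma$. Consequently, for some $c'>0$, every $r>n$ and small $\eta$, its gradient supremum and $\mathfrak C_r(\eta)$ are at least $e^{c'/\eta}$.
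\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Mass near the equilibrium.} Let $\nu$ be invariant with $\int|x|^2\dd\nu\le1$. Let $\chi_\delta(x)=\chi(x/\delta)$, where $0\le\chi\le1$ is smooth, vanishes for $|x|\le1$ and equals one for $|x|\ge2$. The function $f(\chi_\delta)$ is bounded uniformly in $\delta$ and is supported in the shell $Z_\delta=\{\delta\le|x|\le2\delta\}$. Let $g$ be continuous with a continuous derivative along orbits. Invariance applied to $\chi_\delta(g-g(0))$ gives
\begin{equation}\label{eq:cutoff}
 \Bigl|\int\chi_\delta f(g)\dd\nu\Bigr|\le C\,\nu(Z_\delta)\osc_{|x|\le2\delta}g.
\end{equation}
Since $\delta^2\nu(Z_\delta)\to0$, we obtain $\int f(g)\dd\nu=0$ for every smooth $g$ with $dg(0)=0$.

Apply this to $g=\vartheta\arctan(Q/\delta^2)$, with $Q$ from~\eqref{eq:jet}. Here $\vartheta\ge0$ is a fixed cutoff, equal to one near the origin and supported where $f(Q)\le-|x|^2$. We find
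\[
 \int\vartheta\,\frac{|x|^2/\delta^2}{1+Q^2/\delta^4}\dd\nu
 \le\frac\pi2\int|f(\vartheta)|\dd\nu\le C.
\]
For small $\delta$, the integrand on the left is bounded below on $Z_\delta$ by a fixed positive number. Summing over dyadic shells, we obtain, uniformly in $\nu$,
\begin{equation}\label{eq:shell}
 \nu(Z_\delta)\le C,\qquad
 \nu\{|x|\ge\delta\}\le C\log(1/\delta),\qquad
 \int_{|x|\le2\delta}|x|\dd\nu\le C\delta.
\end{equation}
In particular $\int|x|\dd\nu\le C$, which proves part~1. Now~\eqref{eq:cutoff} gives $\int f(g)\dd\nu=0$ for every smooth $g$.

\emph{Smooth attainment.} Let $\widehat K$ be the compact space obtained from $K$ by replacing the origin with its sphere of directions. With $\ell$ from~\eqref{eq:jet}, put $b_1=b-b(0)+f(\ell)$. For smooth $g$ with $dg(0)=0$, the function $(b_1+f(g))/|x|^2$ extends continuously to $\widehat K$. If one of these functions is negative everywhere, then $u=\ell+g$ proves part~2.

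Otherwise the affine space of these functions misses the open cone of negative functions. By the Hahn--Banach theorem, there is a probability $\pi$ on $\widehat K$ with
\[
 \int\frac{f(g)}{|x|^2}\dd\pi=0\ \text{ for all such }g,\qquad
 \int\frac{b_1}{|x|^2}\dd\pi\ge0.
\]
Let $\nu$ be the restriction of $|x|^{-2}\pi$ to $K\setminus\{0\}$. Test functions that vanish near the origin show that $\nu$ is invariant. By the first part of the proof, $\int f(Q)\dd\nu=0$. The part of $\pi$ on the sphere of directions therefore annihilates $f(Q)/|x|^2$, which is at most $-1$ there. So that part vanishes and $\nu\in\mathcal M_\sigma$. But $\int(b-b(0))\dd\nu=\int b_1\dd\nu\ge0$, contrary to $\Gamma_\sigma(b)<0$.

\emph{Exponential cost.} Choose $\nu\in\mathcal M_\sigma$ with $I=\int(b-\beta)\dd\nu>0$. Suppose that $D_u\le\beta+\eta$. Multiply by $\chi_\delta$ and integrate against $\nu$. By~\eqref{eq:cutoff} and~\eqref{eq:shell},
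\begin{equation}\label{eq:obstruction}
 I\le C\delta+C\eta\log(1/\delta)+C\osc_{|x|\le2\delta}u.
\end{equation}
If a continuous optimal potential existed, its average~\eqref{eq:average} would satisfy~\eqref{eq:obstruction} with $\eta=0$. Letting $\delta\to0$ would give $I\le0$. For $\eta>0$, take $2\delta=e^{-c/\eta}$ with $c$ small. The first two terms on the right add up to at most $I/2$ for small $\eta$, which gives the oscillation bound. The mean value theorem and the embedding $W^{2,r}\subset C^1$ give the last assertion.
\end{proof}

Under the exponential stability hypothesis of~\cite{Furtat}, the set $\mathcal M_\sigma$ is empty and part~2 applies. The power-law cost found there is thus due to the Lyapunov requirement. Part~3 describes an obstruction that comes from recurrence and affects all potentials. For a single homoclinic loop, the exclusion of $C^1$ optimal potentials is the observation in~\cite[Proposition~4.8]{BonnardMendico}.

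\begin{theorem}\label{th:dichotomy}
Assume \textup{(S)} and that all equilibria in $K$ are hyperbolic. For $2\le k\le\infty$, there is a $C^k(K)$-open and dense set of smooth observables, each of which satisfies one of the following.
\begin{enumerate}
\item An optimal potential of class $C^{1+\alpha}$ exists for some $\alpha>0$, and $\mathfrak C_\infty(\eta)=o(\eta^{-1})$.
\item No continuous optimal potential exists, and $\mathfrak C_r(\eta)\ge e^{c/\eta}$ for some $c>0$, every $r>n$ and small $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The observables with no maximizing equilibrium form an open set, because $\beta$ is continuous in the uniform norm. Theorem~\ref{th:attain} gives the first alternative on this set.

Suppose that $\sigma$ is maximizing for $b$, and put $b_t=b-t|x-\sigma|^2$ with $t>0$. Let $g$ be small in $C^2$. As in~\eqref{eq:jet}, there is a small linear function $\ell$ with
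\[
 g-g(\sigma)+f(\ell)\le t|x-\sigma|^2\quad\text{on }K.
\]
Integration against invariant probabilities shows that $\sigma$ is maximizing for $b_t+g$. Moreover $\Gamma_\sigma(b_t)=\Gamma_\sigma(b)-t$ is nonzero for all but at most one $t$. For such $t$, the excess has constant sign near $b_t$, and Theorem~\ref{th:equilibrium} gives one of the alternatives on a neighborhood of $b_t$. Letting $t\to0$ proves density.
\end{proof}

\section{Examples and interpretation}\label{sec:examples}
\begin{example}\label{ex:lorenz}
Consider the Lorenz equations
\[
 \dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z.
\]
By~\cite{Tucker,MPP}, their chaotic attractor is sectional-hyperbolic. It contains periodic orbits, and its only equilibrium is the origin, see~\cite{AraujoPacifico}. Let $K$ be a small trapping neighborhood of it. Theorem~\ref{th:attain} applies to every smooth $b$ that has an invariant average larger than $b(0)$.

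This includes $b=z^4$, since $z$ cannot vanish identically on a periodic orbit. On $K$, the infimum over $C^1$ auxiliary functions in~\cite{TGD} is therefore attained for this observable. The maximizing measures stay at a positive distance from the origin, and the best pointwise bounds from polynomials of degree $d$ converge at the rate $O(d^{-1-\alpha})$. For a ball that absorbs all trajectories, the same argument would need~(S) on that ball, which we do not assert.
\end{example}

For the usual geometric models, the exponential alternative requires a homoclinic loop. We use the following properties of a geometric Lorenz attractor $\Lambda=\bigcap_{t\ge0}\varphi_tK$~\cite{AraujoPacifico}. It is sectional-hyperbolic and has a single equilibrium $\sigma$, which is hyperbolic. Every other orbit in $\Lambda$ meets a compact rectangular cross-section $\Sigma$. The line $x=0$ of $\Sigma$ flows to $\sigma$. Off this line the return map is continuous, has the form $P(x,y)=(T(x),G(x,y))$ and contracts $y$ uniformly. The interval map $T$ has two monotone branches, is transitive and has positive entropy.

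\begin{proposition}\label{prop:geometric}
Let $\Lambda$ be such an attractor, and suppose that $\sigma$ has no homoclinic loop. Then every smooth $b$ with $\Gamma_\sigma(b)\ne0$ has an optimal potential of class $C^{1+\alpha}$ for some $\alpha>0$.
\end{proposition}
\begin{proof}
By Theorems~\ref{th:attain} and~\ref{th:equilibrium}, it suffices to show that $\Gamma_\sigma(b)>0$ implies $\beta>b(\sigma)$. Take $\nu\in\mathcal M_\sigma$ with $\int(b-b(\sigma))\dd\nu>0$. It is carried by $\Lambda$ and induces a finite flux measure $\mu$ on $\Sigma$. Each unstable separatrix crosses $\Sigma$ infinitely often, so it has no mass. The points of $\Lambda$ on the line $x=0$ have infinitely many past crossings. The successive preimages of this set are disjoint and have equal mass, so that mass is zero. Thus $\mu$ is $P$-invariant. After normalizing it to a probability, we have
\[
 \int\Psi\dd\mu>0,\qquad
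 \Psi(p)=\int_0^{\tau(p)}\bigl(b(\varphi_tp)-b(\sigma)\bigr)\dd t,
\]
where $\tau$ is the return time. The function $\Psi$ is continuous off $x=0$. It is bounded, because the time integral of the distance to a hyperbolic equilibrium is bounded over each passage.

For a transitive interval map with two monotone branches and positive entropy, periodic measures are weak-* dense among invariant probabilities~\cite{HofbauerRaith}. Approximate the projection of $\mu$ by such measures. Their orbits avoid $0$, since there is no loop. By contraction in $y$ they lift to periodic measures $\mu_i$ of $P$.

Any limit of the $\mu_i$ has the same projection as $\mu$. It gives no mass to $x=0$, so it is $P$-invariant. For continuous $g$, the oscillation of $g\circ P^k$ on vertical lines tends to zero uniformly. Hence an invariant measure is determined by its projection, and $\mu_i\to\mu$. It follows that $\int\Psi\dd\mu_i>0$ for large $i$. The corresponding closed orbit has average larger than $b(\sigma)$.
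\end{proof}

\begin{example}\label{ex:twisted}
A half twist in the geometric construction produces exponential cost for the divergence itself. In the cube $[-1,1]^3$ take
\[
 \dot x=x,\qquad\dot y=-2y,\qquad\dot z=-0.9z,
\]
and let $\Sigma=[-\frac34,\frac12]\times[-1,1]\times\{1\}$. For $x\ne0$, the orbit of $(x,y,1)$ leaves the cube at $(\pm1,x^2y,|x|^{0.9})$. Attach two flow tubes with constant transit time $\tau$ that carry neighborhoods of the exit sets back to the top face by
\[
 (1,y,z)\mapsto(-1.2z,\,-\tfrac12+a_+y,\,1),\qquad
 (-1,y,z)\mapsto(0.4-1.2z,\,\tfrac12+a_-y,\,1).
\]
Here $a_\pm$ are small and nonzero. Choose their signs so that the resulting handlebody is orientable, and embed it in $\R^3$. The closure of the image of the return map lies in the interior of $\Sigma$. As in the usual construction~\cite{AraujoPacifico}, the orbits through $\Sigma$ therefore approach an attracting set $\Lambda$ containing $\sigma=0$. Let $K$ be a small trapping neighborhood of $\Lambda$.

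The $y$-direction is invariant and uniformly contracted. On the quotient by this direction, area grows at rate $0.1$ in the cube and by the factor $1.2\cdot0.9=1.08$ through each tube. The quotient maps across the tubes do not depend on $a_\pm$ or $\tau$. For small $|a_\pm|$ the contraction in $y$ is therefore dominant, so it has an invariant complement over $\Lambda$. Thus $\Lambda$ is sectional-hyperbolic.

Let $b$ be the divergence for a volume form equal to $dx\,dy\,dz$ in the cube. Another smooth volume form only shifts all potentials by a fixed smooth function. In the cube $b=b(\sigma)=-1.9$. By Liouville's formula, the integral of $b-b(\sigma)$ through a tube is
\[
 \log(1.08|a_\pm|)+1.9\tau.
\]
Fix a small $|a_+|$ and choose $\tau$ so that this integral is $1$ for the right tube. Put $|a_-|=e^{-3}|a_+|$, so that it is $-2$ for the left tube.

An orbit that starts on $\Sigma$ and takes the right tube returns with $x<0$, and takes the left tube next. Let an orbit segment in $K$ make $n_+$ right passages and $n_-$ left passages. Then $n_+\le n_-+C$, and
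\begin{equation}\label{eq:count}
 \Phi_t-b(\sigma)t\le n_+-2n_-+C\le C-\tfrac12(n_++n_-).
\end{equation}
Hence $\beta=b(\sigma)$, and the flow is volume dissipative with $\lambda_*=1.9$. The right separatrix returns at $(0,-\frac12,1)$, which lies on the stable manifold of $\sigma$. It is a homoclinic loop on which $b-\beta$ has integral $1$, so $\Gamma_\sigma(b)>0$.

By Theorem~\ref{th:equilibrium}, no continuous positive density attains $\lambda_*$. On the other hand, \eqref{eq:count} shows that $u_T$ from~\eqref{eq:uT} has gap $C/T$, while $\|u_T\|_{C^2}\le Ce^{CT}$. Therefore, for $3<r\le\infty$ and small $\eta$,
\[
 e^{c/\eta}\le\mathfrak C_r(\eta)\le e^{C/\eta}.
\]
A $C^1$-small change of $b$ alters the integral of $b-b(\sigma)$ by a small amount per passage. It preserves the upper bound on $\Phi_t-b(\sigma)t$ and the positive loop integral. The second alternative of Theorem~\ref{th:dichotomy} thus occurs on an open set of observables, and the hypothesis on equilibria in Theorem~\ref{th:attain} cannot be omitted.
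\end{example}

\section{Concluding remarks}
Under hypothesis~(S), attainment of the optimal bound can fail only when an embedded equilibrium is itself maximizing. In every other case the extremal dynamics is uniformly hyperbolic and a $C^{1+\alpha}$ potential reaches the limiting rate, without any shadowing assumption on the attractor. At a maximizing hyperbolic equilibrium, invariant measures of infinite mass also matter. They do not affect the optimal value, but a positive excess on one of them makes the cost at least exponential.

The results do not decide attainment when a maximizing embedded equilibrium has excess exactly zero. The exponent $\alpha$ depends on the flow and the observable and has not been optimized, and attainment in $C^2$ is not claimed in Theorem~\ref{th:attain}. An exponential upper bound on the cost has been proved only for Example~\ref{ex:twisted} and the nearby observables.

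\begin{thebibliography}{99}
\bibitem{TGD} I.~Tobasco, D.~Goluskin, C.R.~Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A 382 (2018), 382--386.
\bibitem{Furtat} I.B.~Furtat, Optimal weighted volume dissipativity and Sobolev regularity at limiting rate, arXiv:2611.32061 (2026).
\bibitem{FurtatFlows} I.B.~Furtat, Dissipative geometric flows and certified phase-volume contraction, arXiv:2611.32079 (2026).
\bibitem{Jenkinson} O.~Jenkinson, Ergodic optimization in dynamical systems, Ergodic Theory Dynam. Systems 39 (2019), 2593--2618.
\bibitem{LopesThieullen} A.O.~Lopes, Ph.~Thieullen, Sub-actions for Anosov flows, Ergodic Theory Dynam. Systems 25 (2005), 605--628.
\bibitem{Bousch} T.~Bousch, Le lemme de Ma\~n\'e--Conze--Guivarc'h pour les syst\`emes amphidynamiques rectifiables, Ann. Fac. Sci. Toulouse Math. 20 (2011), 1--14.
\bibitem{HLMXZ} W.~Huang, Z.~Lian, X.~Ma, L.~Xu, Y.~Zhang, Ergodic optimization theory for Axiom A flows, arXiv:1904.10608 (2019).
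\bibitem{SuThieullen} X.~Su, Ph.~Thieullen, Lipschitz sub-actions for locally maximal hyperbolic sets of a $C^1$ flow, arXiv:2205.10135 (2022).
\bibitem{JenkinsonZhao} O.~Jenkinson, H.~Zhao, Sharpness of the Dini condition in Liv\v{s}ic's theorem and the Ma\~n\'e lemma, arXiv:2611.38520 (2026).
\bibitem{GaribaldiInoquio} E.~Garibaldi, I.~Inoquio-Renteria, Dynamical obstruction to the existence of continuous sub-actions for interval maps with regularly varying property, arXiv:1809.00441 (2018).
\bibitem{BonnardMendico} B.~Bonnard, C.~Mendico, Singular Aubry--Mather sets for a homogeneous single-input control system, arXiv:2610.24145 (2026).
\bibitem{Tucker} W.~Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002), 53--117.
\bibitem{MPP} C.A.~Morales, M.J.~Pacifico, E.R.~Pujals, Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers, Ann. of Math. 160 (2004), 375--432.
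\bibitem{Komuro} M.~Komuro, Lorenz attractors do not have the pseudo-orbit tracing property, J. Math. Soc. Japan 37 (1985), 489--514.
\bibitem{MSV} M.~Morro, R.~Sant'Anna, P.~Varandas, Ergodic optimization for hyperbolic flows and Lorenz attractors, Ann. Henri Poincar\'e 21 (2020).
\bibitem{PYY} M.J.~Pacifico, F.~Yang, J.~Yang, Equilibrium states for the classical Lorenz attractor and sectional-hyperbolic attractors in higher dimensions, arXiv:2209.10784 (2022).
\bibitem{Liao} S.T.~Liao, An existence theorem for periodic orbits, Acta Sci. Natur. Univ. Pekinensis 1 (1979), 1--20.
\bibitem{Katok} A.~Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, Publ. Math. IH\'ES 51 (1980), 137--173.
\bibitem{Zavidovique} M.~Zavidovique, Existence of $C^{1,1}$ critical subsolutions in discrete weak KAM theory, J. Mod. Dyn. 4 (2010), 693--714.
\bibitem{MetzgerMorales} R.~Metzger, C.~Morales, Sectional-hyperbolic systems, Ergodic Theory Dynam. Systems 28 (2008), 1587--1597.
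\bibitem{KatokHasselblatt} A.~Katok, B.~Hasselblatt, Introduction to the Modern Theory of Dynamical Systems, Cambridge University Press, 1995.
\bibitem{Krystof} V.~Kry\v{s}tof, Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions, Comment. Math. Univ. Carolin. 59 (2018), 223--231.
\bibitem{BernardSuhr} P.~Bernard, S.~Suhr, Lyapounov functions of closed cone fields: from Conley theory to time functions, Comm. Math. Phys. 359 (2018), 467--498.
\bibitem{AraujoPacifico} V.~Ara\'ujo, M.J.~Pacifico, Three-Dimensional Flows, Springer, 2010.
\bibitem{HofbauerRaith} F.~Hofbauer, P.~Raith, Density of periodic orbit measures for transformations on the interval with two monotonic pieces, Fund. Math. 157 (1998), 221--234.
\end{thebibliography}
\end{document}
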